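\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}

\begin{document}

\title{From the Greene--Wu Convolution to Deconvolution over Symmetric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian Greene--Wu (GW) convolution of width $\mu$ on a complete $n$-dimensional Riemannian manifold $\M$ is
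\[
T_\mu f(p) := (2\pi\mu^2)^{-n/2}\int_{T_p\M} f(\Exp_p(v))\, e^{-\|v\|^2/(2\mu^2)}\, dv .
\]
We ask when $f$ can be recovered from $T_\mu f$, and answer the question for all Riemannian symmetric spaces. The operator $T_\mu$ is injective on $L^2$ for every width if and only if it is positive for every width. This happens exactly when $\M$ is a product of a nonpositively curved space and real projective spaces. Thus it holds for positive definite matrices and for $SO(3)$, and it fails for $\Sph^2$, $\Sph^3$ and $SO(4)$. Necessity comes from an inequality for conjugate points, valid on any complete manifold where $T_\mu$ is positive for small widths. Over hyperbolic manifolds, we also determine all radial kernels whose GW convolution is positive for every width.
\end{abstract}

\section{Introduction}

Data on a manifold are rarely observed exactly. A simple model for the error is a short geodesic step in a random direction. Averaging a function over this error gives the convolution of \citet{GW},
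\begin{align}
\wh f^\mu(p) := \int_{T_p\M} f(\Exp_p(v))\, \kappa_\mu(v)\, dv, \tag{GW}
\end{align}
where $\kappa_\mu$ is a radial probability density of width $\mu$. \citet{WHL} use this operation to model noisy inputs, such as photographs from a shaking camera, and study what it does to the Hessian of $f$.

Their model raises a more basic question. \textit{Over which manifolds can the GW convolution be undone?} \textbf{(Q1)} We take $\kappa_\mu$ to be Gaussian and write $T_\mu f=\wh f^\mu$. In $\R^n$, the operator $T_\mu$ multiplies the Fourier transform by a positive function, so no information is lost. On a curved space this can fail. On the unit sphere $\Sph^3$, every linear function $f$ satisfies
\[
T_\mu f = \E\big[\cos\|v\|\big]\, f = (1-\mu^2)e^{-\mu^2/2} f ,
\]
so noise of width $1$ erases all linear functions. For symmetric spaces, we give a complete answer to \textbf{(Q1)}.

\begin{theorem}\label{thm:main}
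For a Riemannian symmetric space $\M$, the following are equivalent.
\begin{enumerate}
\item $T_\mu$ is injective on $L^2(\M)$ for every $\mu>0$.
\item $T_\mu$ is a positive operator on $L^2(\M)$ for every $\mu>0$.
\item $T_\mu$ is a positive operator for a sequence of widths $\mu\to0$.
\item $\M$ is isometric to $\N\times\RP^{n_1}\times\cdots\times\RP^{n_J}$, where $J\ge0$, $n_i\ge2$, the projective spaces have round metrics of any radii, and $\N$ is a point or a symmetric space of nonpositive sectional curvature.
\end{enumerate}
If these conditions fail, then $T_\mu$ has a nontrivial null space for a sequence of widths $\mu\to0$.
\end{theorem}

The answer is not determined by curvature, even for very small widths. The rotation group $SO(3)=\RP^3$ and the unit quaternions $\Sph^3$ are locally isometric. Gaussian noise never loses information on the first, and it loses information at arbitrarily small widths on the second.

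A second question concerns the kernel. \textit{Which kernels other than the Gaussian give a positive GW convolution?} \textbf{(Q2)} We answer this for all complete manifolds modeled on a real, complex, quaternionic or octonionic hyperbolic space. There the GW convolution is positive for every width exactly when the Euclidean Fourier transform of the kernel is nonnegative. In that case it is also injective, even when the Euclidean convolution is not (Theorem \ref{thm:kernels}).

\subsection*{Related Works}

The integral kernel of $T_\mu$ is the density of an exponential-wrapped Gaussian distribution. It includes the reciprocal Jacobian of the exponential map, which \citet{CLLD} compute on symmetric spaces. Deconvolution on rotation groups and spheres was studied by \citet{Kim} and \citet{KK}, and requires the Fourier coefficients of the noise to be invertible. Theorem \ref{thm:main} decides when wrapped Gaussian noise has this property at all widths. The wrapping map used to construct heat kernels on Lie groups \citep[see][]{Maher} carries an extra square root of the Jacobian, and so is a different operator.

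Positivity has been studied extensively for the geodesic Gaussian kernel $e^{-d(x,y)^2/(2\mu^2)}$. This kernel is positive definite for all widths only on Euclidean space \citep{FLH,Jay}. It is not positive definite for any width on a compact symmetric space or on $\Hyp^3$ \citep{DMOS}. Heat kernels are always positive definite, but on general symmetric spaces they are evaluated by numerical approximation \citep{ASTB}.

The closest positive result is due to \citet{KSMS}, who restrict the explicit heat kernel of complex covariance matrices to real ones. The same restriction drives our nonpositively curved case, and we compare the two in Section \ref{sec:nonpos}. To our knowledge, the projective case, the obstruction from conjugate points, the classification and the answer to \textbf{(Q2)} are new.

\section{Preliminaries and Conventions}

\subsection*{Preliminaries for Symmetric Spaces}

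We use the following standard facts \citep{Hel78,Hel84}.

\begin{itemize}
\item[(S1)] Let $G/K$ be a symmetric space with $\mathfrak g=\mathfrak k+\mathfrak p$ and base point $o$, and identify $T_o(G/K)$ with $\mathfrak p$. The Jacobi operator $R_v=R(\cdot,v)v$ equals $-(\ad\, v)^2|_{\mathfrak p}$. Up to parallel transport, the differential of $\Exp_o$ at $v$ is $\sin\sqrt{R_v}/\sqrt{R_v}$.

\item[(S2)] Suppose $G/K$ is irreducible of compact type, and let $\mathfrak a\subset\mathfrak p$ be a maximal abelian subspace. The restricted roots form an irreducible root system spanning $\mathfrak a$. For $v\in\mathfrak a$, the operator $R_v$ vanishes on $\mathfrak a$, and its eigenvalues on $\mathfrak a^\perp$ are the numbers $\ip{\alpha}{v}^2$ with $\alpha$ a root. Every $K$-orbit in $\mathfrak p$ meets $\mathfrak a$.

\item[(S3)] Every symmetric space is $\Gamma\backslash\wt\M$ with $\wt\M=\R^a\times\M_-\times\M_1\times\cdots\times\M_J$. Here $\M_-$ is of noncompact type, and the $\M_i$ are compact, simply connected and irreducible. The deck group $\Gamma$ commutes with the transvection group of $\wt\M$, which is transitive. It acts factorwise, by translations on $\R^a$ and trivially on $\M_-$ \citep[Section 8.3]{Wolf}.

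\item[(S4)] If $\M$ is a compact symmetric space, then the complexification of $L^2(\M)$ is a Hilbert sum of pairwise inequivalent, finite-dimensional irreducible representations of the isometry group.
\end{itemize}

\subsection*{Notations and Conventions}

\begin{itemize}
\item Manifolds are smooth, connected and complete, and $n=\dim\M$. Function spaces are real and refer to the Riemannian volume.
\item For $v\in T_p\M$, we put $\theta(v)=|\det d_v\Exp_p|$. We call $v$ \emph{critical} if $\theta(v)=0$.
\item For a radial $h\in L^1(\R^n)$, we put $T[h]f(p)=\int_{T_p\M}f(\Exp_p(v))h(v)\,dv$ and $h_\mu(v)=\mu^{-n}h(v/\mu)$. With $g$ the standard Gaussian density, $T_\mu=T[g_\mu]$.
\item A bounded self-adjoint operator $T$ is \emph{positive} if $\ip{Tf}{f}\ge0$ for all $f$. It is \emph{strictly positive} if $\ip{Tf}{f}>0$ for all $f\ne0$, or equivalently if it is positive and injective. By the spectral theorem, both properties are preserved by tensor products.
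\end{itemize}

\section{Positivity of the Greene--Wu Convolution}

We first record some elementary properties. The argument for the first one is classical \citep[see][]{Sunada}.

\begin{proposition}\label{prop:basic}
The operator $T[h]$ is self-adjoint on $L^2(\M)$, and has norm at most $\|h\|_1$ on $L^q(\M)$ for $1\le q\le\infty$. Moreover, $T_\mu\to I$ weakly as $\mu\to0$, and $T_\mu^{\M\times\M'}=T_\mu^{\M}\otimes T_\mu^{\M'}$.
\end{proposition}

\begin{proof}
We have $\ip{T[h]f_1}{f_2}=\int_{T\M}f_1(\Exp_p(v))f_2(p)h(v)\,dv\,dp$. Reversing the geodesic segment from $p$ to $\Exp_p(v)$ is an involution of $T\M$. It exchanges the endpoints and preserves $\|v\|$. By Liouville's theorem it also preserves $dv\,dp$. This gives symmetry and, with H\"older's inequality, the norm bound. Weak convergence holds on $C_c(\M)$ by dominated convergence, and extends by density. The last claim holds because both $\Exp$ and $g_\mu$ factor over a product.
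\end{proof}

\subsection{Spaces of Nonpositive Curvature}\label{sec:nonpos}

\begin{theorem}\label{thm:nonpos}
If $\M$ is locally symmetric with nonpositive sectional curvature, then $T_\mu$ is strictly positive for every $\mu>0$.
\end{theorem}

The proof identifies the GW kernel with the restriction of the heat kernel of a larger space. We use the formula of \citet{Gangolli}. Let $X=G_\C/U$, where $G_\C$ is a complex semisimple group, $U$ is a maximal compact subgroup, and the metric is a multiple of the Killing metric. Then the kernel of $e^{t\Delta/2}$ is
\begin{align}\label{eq:gangolli}
H_t(x,\Exp_x(v))=c(t)\,\theta_X(v)^{-1/2}e^{-\|v\|^2/(2t)},\qquad c(t)>0.
\end{align}
The same formula therefore holds on products of such spaces with a Euclidean space.

\begin{lemma}\label{lem:complexify}
Let $\wt\M$ be a simply connected symmetric space of nonpositive curvature. Then $\wt\M$ is a closed totally geodesic submanifold of such a product $X$, the action of its isometry group extends to an isometric action on $X$, and $\theta_X(v)=\theta_{\wt\M}(v)^2$ for all $v$ tangent to $\wt\M$.
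\end{lemma}

\begin{proof}
Keep the Euclidean factor. For an irreducible factor $G/K$, put $\mathfrak u=\mathfrak k+i\mathfrak p\subset\mathfrak g_\C$. The tangent space of $G_\C/U$ is $\mathfrak p+i\mathfrak k$. The Lie triple system $\mathfrak p$ gives a totally geodesic copy of $G/K$, and we scale the metric of $G_\C/U$ so that this copy is isometric. Let $X$ be the product of these spaces.

Isometries of $\wt\M$ respect the splitting into its Euclidean and non-Euclidean parts. On the latter they act as automorphisms of the semisimple Lie algebra, and these preserve the scaled Killing form that defines the metric. Their complex linear extensions give the action on $X$.

Finally, let $v\in\mathfrak p$ and $D=\sinh(\ad\,v)/\ad\,v$. By (S1), $\theta_{G/K}(v)=\det D|_{\mathfrak p}$ and $\theta_{G_\C/U}(v)=\det D|_{\mathfrak p}\cdot\det D|_{\mathfrak k}$. Since $\ad\,v$ maps $\mathfrak p$ to $\mathfrak k$ and $\mathfrak k$ to $\mathfrak p$, its square has the same nonzero eigenvalues on both, with multiplicities. So the two determinants agree.
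\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nonpos}]
Write $\M=\Gamma\backslash\wt\M$ and take $X$ from Lemma \ref{lem:complexify}. The nearest point projection $X\to\wt\M$ is $\Gamma$-equivariant, so $\Gamma$ acts freely and properly discontinuously on $X$. Put $Y=\Gamma\backslash X\supset\M$ and $H^Y_t(x,y)=\sum_{\gamma\in\Gamma}H_t(x,\gamma y)$. This kernel is nonnegative and symmetric. Unfolding the sum gives
\[
\int_Y H^Y_a(x,z)H^Y_b(z,y)\,dz=H^Y_{a+b}(x,y).
\]
On $\wt\M$, the integral kernel of $T_\mu$ at $(x,\Exp_x(v))$ is $g_\mu(v)/\theta_{\wt\M}(v)$. By \eqref{eq:gangolli} and Lemma \ref{lem:complexify}, this is a positive multiple of $H_{\mu^2}$. Summing over $\Gamma$ shows that $H^Y_t|_{\M\times\M}$ is the integral kernel of $C_tT_{\sqrt t}$ for some $C_t>0$.

For $f\in L^2(\M)$ and $z\in Y$, let $u_a(z)=\int_\M H^Y_a(z,x)f(x)\,dx$. Then
\begin{align}\label{eq:gram}
\ip{u_a}{u_b}_{L^2(Y)}=C_{a+b}\,\ip{T_{\sqrt{a+b}}\,f}{f}.
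\end{align}
Indeed, for $|f|$ in place of $f$ this follows from Tonelli's theorem, and the right side is finite. Fubini's theorem then applies to $f$. Taking $a=b=\mu^2/2$ shows that $T_\mu$ is positive.

Suppose $\ip{T_\mu f}{f}=0$. Then $u_{\mu^2/2}=0$, so \eqref{eq:gram} gives $\ip{T_\nu f}{f}=0$ whenever $\nu^2>\mu^2/2$. Repeating this step gives the same for all $\nu>0$. Letting $\nu\to0$ gives $f=0$.
\end{proof}

\subsubsection*{Previous Positivity Result}

\citet[Section 4]{KSMS} observe that the heat kernel of complex positive definite matrices restricts to a closed-form positive definite kernel on real positive definite matrices. The addition here is the identity $\theta_X=\theta_{\wt\M}^2$. It shows that their kernel is, up to a constant, the Gaussian GW kernel of the real space. It also shows that the same holds for every nonpositively curved locally symmetric space.

\subsection{Real Projective Spaces}

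On $\RP^n=\Sph^n/\{\pm1\}$ the GW kernel is unbounded near the diagonal, so it is not the restriction of a heat kernel. It is positive for a different reason. We represent points of $\RP^n$ by unit vectors.

\begin{theorem}\label{thm:proj}
Let $n\ge2$ and $\mu>0$. The integral kernel of $T_\mu$ on $\RP^n$ has the form
\[
K_\mu(x,y)=\sum_{j=0}^\infty a_j\ip{x}{y}^{2j}\qquad(x\ne\pm y),
\]
with $a_j>0$ for every $j$. Consequently $T_\mu$ is strictly positive.
\end{theorem}

Put $s=1/(2\mu^2)$ and $z=\ip xy\in(-1,1)$. The geodesics from $x$ to $y$ in $\RP^n$ have lengths $r=m\pi+\arccos(\pm z)$ with $m=0,1,\dots$. The corresponding Jacobians are $|\sin r/r|^{n-1}$. By the area formula,
\begin{align}\label{eq:projkernel}
K_\mu(x,y)=(2\pi\mu^2)^{-n/2}\sum_{m=0}^\infty\big(F_m(z)+F_m(-z)\big),
\end{align}
where
\[
F_m(z)=\left(\frac{m\pi+\arccos z}{\sqrt{1-z^2}}\right)^{n-1}e^{-s(m\pi+\arccos z)^2}.
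\]
Each $F_m$ is holomorphic in the unit disc. We show that each pair of geodesics in \eqref{eq:projkernel} is already positive definite. The idea is to use the squared length as the variable. We can then express reciprocals of entire functions with real zeros as Laplace transforms, as in \citet{Sch51}.

\begin{lemma}\label{lem:even}
For every $m\ge0$ and every even $N\ge0$, the coefficient of $z^N$ in $F_m$ is positive.
\end{lemma}

\begin{proof}
Let $\lambda=(m\pi+\arccos z)^2$ and $\lambda_*=(m+\frac12)^2\pi^2$. Define entire functions $S$ and $C$ by
\[
S(\lambda)=(-1)^m\frac{\sin\sqrt\lambda}{\sqrt\lambda},\qquad
(\lambda_*-\lambda)\,C(\lambda)=(-1)^m\cos\sqrt\lambda .
\]
Near $\lambda_*$ we have
\[
z=(\lambda_*-\lambda)C(\lambda),\qquad \frac{dz}{d\lambda}=-\frac{S(\lambda)}2,\qquad F_m(z)=S(\lambda)^{1-n}e^{-s\lambda},
\]
and $C(\lambda_*)=S(\lambda_*)/2>0$. Changing variables in the residue gives
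\begin{align}\label{eq:residue}
\operatorname*{Res}_{z=0}\frac{F_m(z)}{z^{N+1}}=\frac{(-1)^N}{2\,N!}\,\Psi^{(N)}(\lambda_*),\qquad
\Psi(\lambda):=\frac{e^{-s\lambda}}{S(\lambda)^{n-2}\,C(\lambda)^{N+1}} .
\end{align}

List as $\lambda_1,\lambda_2,\dots$ the zeros $j^2\pi^2$ $(j\ge1)$ of $S$ and the zeros $(j+\frac12)^2\pi^2$ $(j\ge0,\ j\ne m)$ of $C$. Put $q_i=n-2$ for a zero of $S$ and $q_i=N+1$ for a zero of $C$. All $q_i$ are nonnegative because $n\ge2$. With $b_i=1/(\lambda_i-\lambda_*)\in\R$, we have $\sum_iq_i|b_i|<\infty$. Euler's products for the sine and cosine give, for small real $h$,
\[
\frac{\Psi(\lambda_*+h)}{\Psi(\lambda_*)}=e^{-sh}\prod_i(1-b_ih)^{-q_i}=\E\big[e^{h\Xi}\big],\qquad \Xi:=-s+\sum_ib_iZ_i .
\]
Here the $Z_i$ are independent Gamma variables of shape $q_i$ and scale $1$, with $Z_i=0$ if $q_i=0$. Hence $\Psi^{(N)}(\lambda_*)=\Psi(\lambda_*)\,\E[\Xi^N]$. This is positive, since $N$ is even and $\Xi$ is not constant. The claim follows from \eqref{eq:residue}.
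\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:proj}]
By Lemma \ref{lem:even}, each $F_m(z)+F_m(-z)$ is a power series in $z^2$ with positive coefficients. The sum \eqref{eq:projkernel} is finite for $z\in(-1,1)$, so it can be rearranged into the stated form.

For $f\in L^2(\RP^n)$, Proposition \ref{prop:basic} gives $\iint K_\mu(x,y)|f(x)f(y)|\,dx\,dy<\infty$. We may therefore integrate term by term:
\[
\ip{T_\mu f}{f}=\sum_{j=0}^\infty a_j\Big\|\int_{\RP^n}f(x)\,x^{\otimes2j}\,dx\Big\|^2 .
\]
If this vanishes, then $f$ is orthogonal to all even polynomials. These are dense in $L^2(\RP^n)$, so $f=0$.
\end{proof}

Rescaling the metric only rescales $\mu$, so strict positivity holds for round metrics of any radius.

\section{Conjugate Points and the Classification}

\subsection{An Obstruction over General Manifolds}

In this subsection $\M$ is any complete manifold. No curvature bound is assumed.

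\begin{definition}
For $p,q\in\M$, let $\ell(p,q)\in(0,\infty]$ be the least length of a critical vector $v\in T_p\M$ with $\Exp_p(v)=q$. We put $\ell(p,q)=\infty$ if there is no such vector.
\end{definition}

The minimum is attained because these vectors form a closed set. Note that $\ell(p,p)$ is the length of the shortest geodesic loop along which $p$ is conjugate to itself.

\begin{theorem}\label{thm:obstruction}
Suppose there are $p,q\in\M$ with
\[
2\,\ell(p,q)^2<\ell(p,p)^2+\ell(q,q)^2 .
\]
Then there is $\mu_0>0$ such that $T_\mu$ is not positive for any $\mu<\mu_0$.
\end{theorem}

The kernel of $T_\mu$ has a singularity at $(p,q)$, and the proof shows that it is too strong relative to those at $(p,p)$ and $(q,q)$. Again put $s=1/(2\mu^2)$. We write $a\lesssim b$ if $a\le Cs^Cb$ for all large $s$, with $C$ independent of $s$. We first separate the short geodesics from the long ones.

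\begin{lemma}\label{lem:split}
Let $x,y\in\M$ and $0<L<\ell(x,y)$. Let $\chi:\R^n\to[0,1]$ be smooth and radial, equal to $1$ on $\{\|v\|\le L\}$, with compact support in $\{\|v\|<\ell(x,y)\}$. Put $A_\mu=T[\chi g_\mu]$ and $B_\mu=T[(1-\chi)g_\mu]$. Then:
\begin{enumerate}
\item $\|B_\mu\|_{L^\infty\to L^\infty}\lesssim e^{-sL^2}$.
\item On a neighborhood of $(x,y)$ independent of $\mu$, the operator $A_\mu$ has a smooth integral kernel. For each $N$, its $C^N$ norm there is $\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item is the Gaussian tail bound. For the second, consider the map $\Phi(p,v)=(p,\Exp_p(v))$. It is proper on the set $Q=\{(p,v):v\in\operatorname{supp}\chi\}$. It is a local diffeomorphism at each point of $Q\cap\Phi^{-1}(x,y)$, so this set is finite. By properness, over a small neighborhood of $(x,y)$ the set $Q$ is covered by the disjoint images of finitely many smooth local inverses $v_i$ of $\Phi$. There the kernel of $A_\mu$ is $\sum_i\chi(v_i)g_\mu(v_i)/\theta(v_i)$. On a smaller neighborhood, each derivative of this expression is bounded by a constant times a power of $s$.
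\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obstruction}]
Let $\ell=\ell(p,q)<\infty$, and let $v_0$ be a critical vector that attains it. Choose finite positive numbers $L_p<\ell(p,p)$, $L_q<\ell(q,q)$ and $\eta$ with
\begin{align}\label{eq:gap}
2\ell^2+2n\eta<L_p^2+L_q^2 .
\end{align}
Choose $L\in(0,\ell)$ with $L^2>\ell^2-\eta/8$, and an integer $N$ with $N\eta/(8n)>\max(\ell^2,L_p^2,L_q^2)$. We work at the two scales
\[
\delta=e^{-\eta s},\qquad \varepsilon=e^{-\eta s/(8n)} .
\]

\emph{Test functions.} Let $\beta$ be the uniform probability density on the ball of radius $\delta$ in $\R^n$. Fix $\psi\in C_c^\infty(\R^n)$ with integral $1$ and vanishing moments of orders $1,\dots,N-1$. Put $\omega=\beta*\psi_\varepsilon$ and $\phi=\beta-\omega$. Then $\phi$ is supported in a ball of radius $C\varepsilon$ and is orthogonal to polynomials of degree less than $N$. Also
\[
\|\phi\|_1+\|\omega\|_1\le C,\qquad\|\phi\|_\infty\le C\delta^{-n},\qquad\|\omega\|_\infty\le C\varepsilon^{-n}.
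\]
Fix charts centered at $p$ and $q$ in which the Riemannian volume is Lebesgue measure. We write $\phi^p,\phi^q,\beta^p,\dots$ for the functions transplanted by these charts.

Apply Lemma \ref{lem:split} at $(p,p)$, $(q,q)$ and $(p,q)$, with lengths $L_p$, $L_q$ and $L$. For each of these pairs $(x,y)$, Taylor expansion of the smooth kernel in one variable gives
\begin{align}\label{eq:smoothpart}
|\ip{A_\mu\phi^y}{\phi^x}|\lesssim\varepsilon^N\le e^{-s\max(\ell^2,L_p^2,L_q^2)} .
\end{align}

\emph{Diagonal terms.} By \eqref{eq:smoothpart} and the bound on $B_\mu$,
\begin{align}\label{eq:diag}
|\ip{T_\mu\phi^p}{\phi^p}|\lesssim e^{-s(L_p^2-n\eta)},\qquad
|\ip{T_\mu\phi^q}{\phi^q}|\lesssim e^{-s(L_q^2-n\eta)} .
\end{align}

\emph{The off-diagonal term.} We now use the splitting at $(p,q)$, for which $\chi$ vanishes near $v_0$. Trivialize $T\M$ near $p$ by an orthonormal frame. Let $\xi$ be a unit vector in the kernel of $d_{v_0}\Exp_p$. For a small constant $c_0>0$, consider the pairs $(x,v)$ with
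\[
|x|\le c_0\delta,\qquad v=v_0+t\xi+w,\qquad |t|\le c_0\delta^{1/2},\qquad w\perp\xi,\quad\|w\|\le c_0\delta .
\]
The Taylor expansion of $\Exp_x(v)$ has no linear term in $t$. So for these pairs $\Exp_x(v)$ lies in the coordinate ball of radius $\delta$ about $q$. The pairs form a set of measure $c\,\delta^{2n-1/2}$, where $c$ denotes positive constants independent of $s$. On this set $g_\mu(v)\ge c\,e^{-s\ell^2}$, because $s\delta^{1/2}\to0$. The integrand defining $\ip{B_\mu\beta^q}{\beta^p}$ is nonnegative, so
\[
\ip{B_\mu\beta^q}{\beta^p}\ge c\,\delta^{-1/2}e^{-s\ell^2}=c\,e^{-s(\ell^2-\eta/2)} .
\]
The other three terms in the expansion of $\ip{B_\mu\phi^q}{\phi^p}$ each contain $\omega^p$ or $\omega^q$. Since $B_\mu$ is self-adjoint, each has absolute value $\lesssim\varepsilon^{-n}e^{-sL^2}\le e^{-s(\ell^2-\eta/4)}$. Together with \eqref{eq:smoothpart}, this gives
\begin{align}\label{eq:off}
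\ip{T_\mu\phi^q}{\phi^p}\ge e^{-s\ell^2}\qquad\text{for all large }s .
\end{align}

By \eqref{eq:gap}, \eqref{eq:diag} and \eqref{eq:off}, for all large $s$ we have
\[
\ip{T_\mu\phi^q}{\phi^p}^2>\ip{T_\mu\phi^p}{\phi^p}\,\ip{T_\mu\phi^q}{\phi^q}.
\]
This violates the Cauchy--Schwarz inequality for a positive operator.
\end{proof}

A nonconstant geodesic loop has length at least twice the injectivity radius. This gives a criterion that is easy to check.

\begin{corollary}
If the conjugate radius of $\M$ is less than twice its injectivity radius, then $T_\mu$ is not positive for any sufficiently small $\mu$.
\end{corollary}

\subsection{The Classification over Symmetric Spaces}

We can now prove the main theorem. We use the decomposition $\M=\Gamma\backslash\wt\M$ of (S3).

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition 4 implies conditions 1 and 2, by Theorems \ref{thm:nonpos} and \ref{thm:proj} and Proposition \ref{prop:basic}. Condition 2 clearly implies condition 3.

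\emph{Condition 3 implies condition 4.} We use induction on the number $J$ of compact irreducible factors of $\wt\M$. If $J=0$, then $\M$ has nonpositive curvature. Let $J\ge1$, and rescale so that the largest sectional curvature is $1$. By (S1), the shortest critical vectors have length $\pi$, so $\ell(p,q)=\pi$ for some $p,q$. By homogeneity, $\ell(p,p)=\ell(q,q)$. Condition 3 and Theorem \ref{thm:obstruction} therefore force $\ell(p,p)=\pi$.

Lifting to $\wt\M$, we find a unit vector $u\in T_o\wt\M$ and $\gamma\in\Gamma$ such that $\pi u$ is critical and $\Exp_o(\pi u)=\gamma o$. By (S1), $R_u$ has the eigenvalue $1$. Now $R_u$ is the direct sum of the operators $R_{u_i}\le\|u_i\|^2$, where $u_i$ are the components of $u$ in the factors. Hence $u$ is tangent to a single compact factor, say $\M_1=G_1/K_1$ with $G_1$ its transvection group. On each other factor, $\gamma$ fixes a point and commutes with a transitive group, so it acts trivially.

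We claim that $\M_1$ is a round sphere. Since $\gamma$ commutes with $K_1$, we have
\[
\Exp_o(\pi ku)=k\gamma o=\gamma o\qquad\text{for all }k\in K_1 .
\]
So $[\mathfrak k_1,u]$ lies in the kernel of $d_{\pi u}\Exp_o$, which is $\ker(R_u-I)$. The image of $R_u=-(\ad\,u)^2$ lies in $[\mathfrak k_1,u]$. Thus the only eigenvalues of $R_u$ are $0$ and $1$.

Choose $\mathfrak a\ni u$ as in (S2). Then every root has $\ip\alpha u\in\{0,\pm1\}$. The curvature bound, applied to $R_{\alpha/\|\alpha\|}$, gives $\|\alpha\|\le1$. So every root is either $\pm u$ or orthogonal to $u$, and $\pm u$ do occur. By irreducibility they are the only roots. Hence $\mathfrak a=\R u$ and $R_u=I$ on $u^\perp\subset T_o\M_1$. Since every $K_1$-orbit meets $\mathfrak a$, the space $\M_1$ has constant curvature $1$. This proves the claim.

Every element of $\Gamma$ commutes with $SO(n_1+1)$ on $\M_1=\Sph^{n_1}$, so it acts there as $\pm1$. In particular, $\gamma$ is the antipodal map of this factor. Thus $\Gamma=\{1,\gamma\}\times\Gamma'$, where $\Gamma'$ acts trivially on $\M_1$. We get $\M=\RP^{n_1}\times\M'$ with $\M'$ symmetric. Testing $T_\mu$ on functions that are constant along $\RP^{n_1}$ shows that $\M'$ satisfies condition 3. The induction hypothesis applies to $\M'$.

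\emph{Condition 1 implies condition 2.} We show that if $T_\mu$ is not positive, then $T_\nu$ is not injective for some $\nu<\mu$. Let $V\subset\R^a$ be the span of the translation parts of $\Gamma$. Then $\M=\M_0\times\M_c$, where $\M_0=V^\perp\times\M_-$ and $\M_c$ is a compact symmetric space. The operator $T_\mu^{\M_0}$ is positive by Theorem \ref{thm:nonpos}, so $T_\mu^{\M_c}$ is not.

The operators $T_\nu^{\M_c}$ commute with isometries. By (S4) and Schur's lemma, they act on each irreducible summand by a real scalar $m(\nu)$. This scalar is continuous in $\nu$ and tends to $1$ as $\nu\to0$. For some summand $m(\mu)<0$, and so $m(\nu)=0$ for some $\nu<\mu$. Then $T_\nu^{\M_c}$ is not injective, and neither is $T_\nu^{\M_0}\otimes T_\nu^{\M_c}$.

Finally, if condition 3 fails, then $T_\mu$ is not positive for any small $\mu$. The argument just given then proves the last assertion of the theorem.
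\end{proof}

\section{General Kernels over Hyperbolic Manifolds}

We turn to \textbf{(Q2)}. Write $\mathcal F$ for the Fourier transform on $\R^n$.

\begin{theorem}\label{thm:kernels}
Let $n\ge2$, and let $\M$ be locally isometric to a real, complex, quaternionic or octonionic hyperbolic space. For a radial probability density $\kappa$ on $\R^n$, the following are equivalent.
\begin{enumerate}
\item $\mathcal F\kappa\ge0$.
\item $T[\kappa_\mu]$ is strictly positive for every $\mu>0$.
\item $T[\kappa_\mu]$ is positive for a sequence of widths $\mu\to0$.
\end{enumerate}
\end{theorem}

The theorem allows $\mathcal F\kappa$ to have compact support. Such a kernel erases all high frequencies on $\R^n$ or on a flat torus. On a closed hyperbolic manifold it erases nothing.

Put $k=(n-1)/2$. After rescaling, the volume density of $\wt\M$ in polar coordinates is $A(r)=\sinh^{2k}r\,\cosh^{2(\rho-k)}r$ for some $\rho\ge k$. The real hyperbolic space $\Hyp^n$ has $\rho=k$. For any $\rho\ge k$, the Jacobi function
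\[
\varphi_{\rho,\lambda}(r)={}_2F_1\Big(\frac{\rho+i\lambda}2,\frac{\rho-i\lambda}2;\frac n2;-\sinh^2r\Big)
\]
is the smooth even solution of
\begin{align}\label{eq:ode}
\varphi''+\big(2k\coth r+2(\rho-k)\tanh r\big)\varphi'=-(\rho^2+\lambda^2)\varphi,\qquad\varphi(0)=1 .
\end{align}
For the value of $\rho$ belonging to a hyperbolic space, these are its spherical functions \citep[Chapter IV]{Hel84}. They are bounded by $1$ for $|\mathrm{Im}\,\lambda|\le\rho$ and positive for imaginary $\lambda$. For real $\lambda$, the kernel $\varphi_{\rho,\lambda}(d(x,y))$ is positive definite on that space. For $\Hyp^n$ we have
\begin{align}\label{eq:HC}
\varphi_{k,\lambda}(r)=c_n\int_0^\pi(\cosh r-\sinh r\cos t)^{i\lambda-k}\sin^{n-2}t\,dt .
\end{align}

We need two lemmas. The first is a connection formula of a classical type \citep[compare][]{FJK}, and we include a short proof. The second iterates a quadratic transformation to reach a flat limit, a device that \citet{Xu} used for Jacobi polynomials.

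\begin{lemma}\label{lem:connect}
For $\rho>k$ and $\lambda\in\R$, there is a strictly positive probability density $w$ on $(0,\infty)$ such that $\varphi_{\rho,\lambda}(r)=\int_0^\infty\varphi_{k,2x}(r)\,w(x)\,dx$ for all $r\in\R$.
\end{lemma}

\begin{proof}
For $a>0$ and $\mathrm{Re}\,b>0$, the continuous dual Hahn weight has total mass
\[
\frac1{2\pi}\int_0^\infty\left|\frac{\Gamma(a+ix)\Gamma(b+ix)\Gamma(\bar b+ix)}{\Gamma(2ix)}\right|^2dx=\Gamma(a+b)\Gamma(a+\bar b)\Gamma(b+\bar b)
\]
\citep[Section 9.3]{KLS}. Take $b=(\rho-k+i\lambda)/2$, and let $w$ be the normalized integrand for $a=k/2$. The same formula with $a=k/2+j$ gives, in Pochhammer notation,
\[
\int_0^\infty\big|(\tfrac k2+ix)_j\big|^2\,w(x)\,dx=\big|(\tfrac{\rho+i\lambda}2)_j\big|^2,\qquad j=0,1,\dots
\]
Multiply by $(-\sinh^2r)^j/((n/2)_j\,j!)$ and sum. For $\sinh^2r<1$ the sum converges absolutely and gives the claim.

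It remains to check that the right side of the claim is analytic in $r$. The base in \eqref{eq:HC} is a convex combination of $e^r$ and $e^{-r}$. Hence $|\varphi_{k,2x}(r)|\le Ce^{\pi x/2}$ for $r$ in a compact subset of $\{|\mathrm{Im}\,r|<\pi/4\}$. By Stirling's formula, $w(x)\le C(1+x)^Ce^{-\pi x}$. So the integral is holomorphic in this strip, and the identity extends to all real $r$.
\end{proof}

\begin{lemma}\label{lem:multiplier}
Let $h$ be a radial probability density on $\R^n$ with $\mathcal Fh\ge0$. Then
\[
\int_{\R^n}h(v)\,\varphi_{\rho,\lambda}(\|v\|)\,dv>0\qquad\text{for all }\rho\ge k,\ \lambda\in\R .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:connect}, it suffices to treat $\rho=k$. Call the integral $m_h(\lambda)$. From \eqref{eq:ode} and $2\coth2r=\coth r+\tanh r$, we get $\varphi_{k,\lambda}(2r)=\varphi_{2k,2\lambda}(r)$. Lemma \ref{lem:connect} then gives a strictly positive density $w$ with
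\begin{align}\label{eq:double}
\varphi_{k,\lambda}(2r)=\int_0^\infty\varphi_{k,2x}(r)\,w(x)\,dx .
\end{align}
By induction on $j$, the kernel $\varphi_{k,\lambda}(2^jd(\cdot,\cdot))$ is positive definite on $\Hyp^n$ for all $j\ge0$ and all real $\lambda$. For $v,v'\in T_o\Hyp^n$,
\[
2^jd\big(\Exp_o(2^{-j}v),\Exp_o(2^{-j}v')\big)\longrightarrow\|v-v'\| .
\]
So $\varphi_{k,\lambda}(\|v\|)$ is positive definite on $\R^n$. By Bochner's theorem, $m_h(\lambda)$ is the integral of $\mathcal Fh$ against a probability measure. Thus $m_h(\lambda)\ge0$, and the same holds with $h_{1/2}$ in place of $h$.

By \eqref{eq:double}, $m_h(\lambda)=\int_0^\infty m_{h_{1/2}}(2x)\,w(x)\,dx$. If this is zero, then $m_{h_{1/2}}$ vanishes on $(0,\infty)$. This function is holomorphic on $\{|\mathrm{Im}\,\nu|<k\}$ and continuous on the closure, so it vanishes there identically. But $\varphi_{k,ik}\equiv1$ gives $m_{h_{1/2}}(ik)=1$, a contradiction.
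\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernels}]
Assume condition 1. Let $S_rf(p)$ be the mean of $f(\Exp_p(rv))$ over unit vectors $v$. As in Proposition \ref{prop:basic}, $S_r$ is a contraction on $L^2(\M)$. For $f\in C_c^\infty(\M)$, the divergence theorem on balls of $\wt\M$ gives
\[
S_rf=f+\int_0^r\frac1{A(t)}\int_0^tA(\tau)\,S_\tau\Delta f\,d\tau\,dt .
\]
This extends to the domain of $\Delta$, because $C_c^\infty(\M)$ is a core. For $f$ with bounded spectral support, iterating the identity gives a convergent power series in $\Delta$. It is the same series that solves \eqref{eq:ode} by iteration. Hence $S_r$ is the function of $-\Delta$ whose value at $\rho^2+\lambda^2$ is $\varphi_{\rho,\lambda}(r)$, and
\[
T[\kappa_\mu]=m(-\Delta),\qquad m(\rho^2+\lambda^2)=\int_{\R^n}\kappa_\mu(v)\,\varphi_{\rho,\lambda}(\|v\|)\,dv .
\]
On $[\rho^2,\infty)$ we have $m>0$ by Lemma \ref{lem:multiplier}. On $[0,\rho^2)$ the parameter $\lambda$ is imaginary, so $\varphi_{\rho,\lambda}>0$ and again $m>0$. This proves condition 2, which implies condition 3.

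Assume condition 3. Fix $p\in\M$ and $\phi\in C_c(\R^n)$. For small $\mu$, let $f_\mu$ equal $\phi(x/\mu)$ in normal coordinates $x$ at $p$, and zero elsewhere. By dominated convergence,
\[
\mu^{-n}\ip{T[\kappa_\mu]f_\mu}{f_\mu}\longrightarrow\iint\phi(x)\phi(x+v)\kappa(v)\,dv\,dx\qquad(\mu\to0).
\]
So convolution with $\kappa$ is positive on $L^2(\R^n)$, which is condition 1.
\end{proof}

\section{Application to Deblurring}

Suppose we observe $\wh f^\mu=T_\mu f$ and can apply $T_\mu$ to other functions. The classical Van Cittert iteration is
\begin{align}\label{eq:iteration}
f_0=0,\qquad f_{j+1}=f_j+\wh f^\mu-T_\mu f_j .
\end{align}
It needs no eigenfunctions and no Jacobians.

\begin{corollary}\label{cor:deblur}
Let $\M$ be a symmetric space. If $\M$ satisfies condition 4 of Theorem \ref{thm:main}, then $f_j\to f$ in $L^2(\M)$ for every $f\in L^2(\M)$ and every $\mu>0$. Otherwise, for every sufficiently small $\mu$ the iterates are unbounded for some $f$, and there are arbitrarily small widths at which $\wh f^\mu$ does not determine $f$.
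\end{corollary}

\begin{proof}
By \eqref{eq:iteration}, $f-f_j=(I-T_\mu)^jf$. In the first case, the spectral measure of $T_\mu$ is carried by $(0,1]$, so this tends to zero. In the second case, $T_\mu$ has negative spectrum for every small $\mu$. The error then grows exponentially for $f$ in a suitable spectral subspace. The last claim is the last assertion of Theorem \ref{thm:main}.
\end{proof}

Table \ref{tab:examples} sorts some common manifolds, with their standard symmetric metrics. The spaces $SO(4)$, $U(2)$ and $\mathrm{Gr}(2,4)$ are locally isometric to products allowed by condition 4, but have the wrong fundamental groups.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
Injective for every width & Not injective for some arbitrarily small widths\\ \hline\hline
$\R^n$ and flat tori & spheres $\Sph^n$, $n\ge2$\\
hyperbolic spaces & complex projective spaces\\
positive definite matrices & real Grassmannians $\mathrm{Gr}(j,m)$, $2\le j\le m-2$\\
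$\RP^n$ & $SO(m)$, $m\ge4$\\
$SO(3)$ and $SO(3)\times\R^3$ & $U(m)$, $m\ge2$
\end{tabular}
\caption{The Gaussian GW convolution over common symmetric spaces.}
\label{tab:examples}
\end{table}

\section{Conclusion}

We determined the symmetric spaces over which the Gaussian GW convolution can be undone at every width. They are the products of a nonpositively curved space with real projective spaces. Over hyperbolic manifolds, we also determined the radial kernels that give a positive convolution at every width, and showed that this convolution is always injective.

Two questions remain open. For general manifolds, Theorem \ref{thm:obstruction} gives a necessary condition for positivity, but we have no classification. We also do not know whether Theorem \ref{thm:kernels} extends to nonpositively curved symmetric spaces of higher rank without a flat factor.

\end{document}
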